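# Random Masking Is Nearly Optimal among All Language-Agnostic Smoothing Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

On long prompts, randomized smoothing certifies LLM safety detectors to radii well below what the meaning of the prompt allows. Chen et al. attribute this gap to noise that ignores the language, based on an analysis of two kernels. We prove that the limitation holds for every kernel. A kernel here is any randomized map from prompts to any output space, so it may be correlated, input-dependent or adaptive. We show that every dataset has a copy, obtained by reordering positions and renaming tokens, on which the kernel certifies at most $O(\log Q)$ times one plus the radius of independent masking, where $Q$ is the number of Monte Carlo samples. The constant does not depend on the prompt length, the vocabulary or the dataset, and the factor $\log Q$ is necessary. The proof rests on a new inequality that compares an arbitrary channel with random erasures. As a consequence, there are datasets of length-$N$ prompts with semantic margin $\Omega(N/\log N)$ on which every language-agnostic kernel certifies only $O(\log Q)$ tokens, while a kernel that knows the layout certifies a constant fraction of the margin.

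## 1 Introduction

A few substituted tokens can make a safety detector accept a harmful request. Randomized smoothing defends against this by averaging a base detector $f$ over a kernel, $g(x)=\mathbb E_{p(z|x)}[f(z)]$ (Cohen et al., 2019). Chen et al. (2025) formulate its tight certificate as a knapsack problem and solve it for the absorbing kernel, which masks tokens, and the uniform kernel, which replaces them. They also identify two ceilings. The *Human Bound* is set by the number of edits that change the meaning of a prompt, and the *Bayesian Bound* by the information that the noise destroys. The two separate as prompts grow, and the authors suggest that closing the gap requires noise adapted to the data.

In this work, we ask how much *any* kernel can certify without knowing the language. Comparing certificates at a fixed clean value $p_A$ cannot answer this, because the kernel also determines which values of $p_A$ are attainable. One has to compare kernels together with their best detectors, dataset by dataset. The candidates include correlated noise on random embeddings, random projections, hashes, noisy parities and adaptive combinations of these. The usual comparison by tensorization does not apply to them.

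We show that none of them substantially improves on masking. Let $R_Q(p;\mathcal D)$ be the best radius that a kernel $p$ certifies on a dataset $\mathcal D$ with $Q$ samples, and let $R^{\rm mask}_Q(\mathcal D)$ be the best radius of the absorbing kernel. Theorem 4.4 states that, for every $p$ and $\mathcal D$,

$$
\min_{\omega}R_Q(p;\omega\mathcal D)\;\le\;C\,\bigl(1+R^{\rm mask}_Q(\mathcal D)\bigr)\ln Q .
$$

Here $\omega$ ranges over reorderings of the positions and renamings of the tokens at each position, and the detector may depend on $\omega$. These maps change neither the Human Bound nor the radius of masking. A kernel can therefore gain more than a logarithmic factor only by being tailored to word order or token identities.

Our contributions are threefold. First, we prove an inequality that bounds the accuracy of any kernel by that of masking, in terms of its sensitivity to one token (Section 3). Second, we extend it to kernels that merely admit a knapsack certificate, which yields the bound above (Section 4). Third, case studies show that the logarithm is necessary, that the gap to the Human Bound can be nearly linear in $N$, and that knowing either the order or the tokens can close it (Section 5).

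## 2 Background and Preliminaries

**Certified robustness on tokens.** Lee et al. (2019) and Bojchevski et al. (2020) give tight certificates for random substitution, and Levine & Feizi (2020) certify random masking. Scholten et al. (2023) combine random selection with further noise, and Lyu et al. (2024) allow adaptive noise. Chen et al. (2025) show that, at equal $p_A$ and equal noise rate $\beta\le1-1/|\mathcal V|$, the uniform certificate is at least the absorbing one. These results concern given kernels and leave open which kernel is best on a given dataset.

**Limits of randomized smoothing.** Yang et al. (2020), Blum et al. (2020) and Kumar et al. (2020) show that large $\ell_p$ radii require large noise when $p>2$. We instead bound the information that a kernel retains about a label, for each data distribution.

**Comparison of channels.** A channel that acts independently on coordinates is dominated by an erasure channel (Polyanskiy & Wu, 2017), at a rate controlled by Hellinger distance (Ordentlich & Polyanskiy, 2022). This is the closest result we know. Theorem 3.3 removes the independence. Our proof uses a Lindeberg-type replacement, together with the *pinning* idea of conditioning on a random number of random coordinates (Montanari, 2008; Raghavendra & Tan, 2012).

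**One-way communication.** A kernel is a sender who sees the scrambled prompt, and a detector is a receiver who knows the scrambling. Fourier analysis gives lower bounds for particular problems of this kind, built from small disjoint constraints (Gavinsky et al., 2007; Verbin & Yu, 2011; Chou et al., 2021). Our inequality is stated in terms of sensitivity and applies to every distribution.

## 3 Upper Bounding the Accuracy of Any Kernel via Random Masking

### 3.1 Formulation

Let $\mathcal V$ be a vocabulary of size $q\ge2$. A *kernel* $p(z|x)$ is any Markov kernel from $\mathcal V^N$ to an output space $\mathcal Z$. We write sums over $z$; for infinite $\mathcal Z$ they are integrals against $\sum_xp(\cdot|x)$. The absorbing kernel masks each token independently with probability $\beta$ and reveals it with probability $\bar\beta=1-\beta$.

**Definition 3.1.** A *scrambling* $\omega=(\pi,\sigma_1,\dots,\sigma_N)$ consists of a permutation $\pi$ of the positions and permutations $\sigma_i$ of $\mathcal V$. It acts by $\omega(x)_{\pi(i)}=\sigma_i(x_i)$. A kernel is *language-agnostic* if, for every $\omega$, some randomized map of the output turns $p(\cdot|\omega(x))$ into $p(\cdot|x)$ for all $x$.

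Scramblings preserve $\ell_0$ distance. A language-agnostic kernel has the same attainable accuracies and certificates on all scrambled copies of a dataset. The absorbing and uniform kernels are examples. So is any procedure that draws a fresh random scrambling, processes the scrambled prompt arbitrarily, and appends the scrambling to its output. Our theorems hold for all kernels, and for language-agnostic ones the scrambling can be omitted from their statements.

Let $(X,Y)$ be a random prompt with a label $Y\in[0,1]$. For an observation $O$, the error of the best detector is

$$
\operatorname{risk}(O)=\mathbb E\bigl(Y-\mathbb E[Y|O]\bigr)^2 .
$$

Let $\operatorname{risk}_n$ be the risk of observing $n$ uniformly chosen distinct positions and their tokens. It is nonincreasing in $n$.

**Definition 3.2.** The *sensitivity* of a kernel is

$$
s(p)=\mathbb E\;\frac12\sum_z\frac{\bigl(p(z|u)-p(z|u')\bigr)^2}{p(z|u)+p(z|u')},
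$$

where $u$ is uniform on $\mathcal V^N$ and $u'$ is a uniformly chosen prompt at distance one from $u$. Throughout, $0/0=0$.

The absorbing kernel has sensitivity exactly $\bar\beta$.

### 3.2 The Comparison Inequality

**Theorem 3.3.** (Proof in Appendix A.) *Let $p$ be any kernel and let $(X,Y)$ have any distribution. Draw an independent uniform scrambling $\omega$ and then $Z\sim p(\cdot|\omega(X))$. For every $1\le n\le N$,*

$$
\operatorname{risk}_n\;\le\;\operatorname{risk}(\omega,Z)+17\,s(p)\,\frac Nn .
$$

Thus revealing a $17s/\varepsilon$ fraction of the tokens matches a kernel of sensitivity $s$ up to error $\varepsilon$.

Intuitively, the scrambled prompt is independent of $X$, so the detector learns about $X$ only through the links that $\omega$ makes between the two prompts. We add these links one at a time. A link helps only if its token changes the posterior of certain variables whose variance is $O(s)$. After a random number $t<n$ of tokens has been revealed, one more random token explains only a $1/n$ fraction of that variance on average. Each of the $N$ links therefore contributes $O(s/n)$.

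**Tightness of the bound.** Suppose $sN\le2n\le N$, and let $X$ be a Shamir sharing of a fair bit $Y$ with threshold $2n$. The kernel that reveals $2n$ random tokens with probability $sN/(2n)$, and otherwise nothing, has sensitivity $s$. Its risk is $\operatorname{risk}_n-sN/(8n)$. So only the constant can be improved.

## 4 Upper Bounding the Certified Radius of Any Kernel

### 4.1 From Certificates to Accuracy

Given a lower bound $\underline{p_A}$ on the clean value at $u$, the knapsack certificate at radius $d$ is

$$
\min\Bigl\{\mathbb E_{p(z|u')}f(z)\;:\;\|u-u'\|_0\le d,\;\;0\le f\le1,\;\;\mathbb E_{p(z|u)}f(z)\ge\underline{p_A}\Bigr\}.
$$

For the absorbing kernel it equals $\max\{0,\underline{p_A}-(1-\beta^d)\}$ (Chen et al., 2025). With $Q\ge2$ samples, the 99% Clopper–Pearson lower bound never exceeds $1-1/Q$.

**Definition 4.1.** Let $1\le d\le N$ and $\delta,\tau\in(0,1)$. A kernel is *$(d,\delta,\tau)$-certifiable* if its certificate at radius $d$ from $\underline{p_A}=1-\delta$ is at least $\tau$ at every input. We write $\Lambda=\ln\frac2\tau\cdot\ln\frac{e}{\delta\tau}$.

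Scramblings act transitively on prompts. So a kernel is certifiable as soon as it certifies a single prompt under every scrambling.

A certifiable kernel need not have small sensitivity: it may reveal the entire prompt with constant probability. We will extract a part of small sensitivity by averaging a power of the kernel over typos. A *typo* replaces a uniformly chosen position by a uniformly chosen token. For detectors $f_\omega:\mathcal Z\to[0,1]$, the *typo error* is

$$
\eta=\max_{0\le k<d}\mathbb E\,|Y-f_\omega(Z_k)|,
$$

where $\omega$ is uniform and $Z_k$ is the output of the kernel on $\omega(X)$ after $k$ independent typos.

**Theorem 4.2.** (Proof in Appendix B.) *For every $(d,\delta,\tau)$-certifiable kernel, every distribution of $(X,Y)$, all detectors $f_\omega$ and all $1\le n\le N$,*

$$
\operatorname{risk}_n\le\frac{4\eta}{3\tau}+\frac{272\,\Lambda N}{nd}.
$$

### 4.2 From Accuracy to Certified Radius

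A *dataset* $\mathcal D=(\mathcal H,\mathcal B)$ is a pair of disjoint nonempty sets of harmful and benign prompts, labeled $1$ and $0$. On benign prompts, certificates are applied to $1-f$.

**Theorem 4.3.** (Proof in Appendix B.) *There is an absolute constant $c>0$ with the following property. Suppose that a $(d,\delta,\tau)$-certifiable kernel has detectors whose typo error is at most $\tau/9$ on each prompt of $\mathcal D$. Then some absorbing kernel and detector certify every prompt of $\mathcal D$, at level $0.9$ and from $\underline{p_A}=0.95$, to radius $\lfloor cd/\Lambda\rfloor$.*

For $Q\ge20$, let $R_Q(p;\mathcal D)$ be the largest $d$ for which some detector certifies every prompt of $\mathcal D$ at level $0.9$, from valid lower bounds $\underline{p_A}\le1-1/Q$. It is $0$ if there is no such $d$. Let $R_Q^{\rm mask}(\mathcal D)$ be its maximum over absorbing kernels.

**Theorem 4.4.** *There is an absolute constant $C$ such that, for every kernel $p$, dataset $\mathcal D$ and $Q\ge20$,*

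$$
\min_\omega R_Q(p;\omega\mathcal D)\le C\bigl(1+R_Q^{\rm mask}(\mathcal D)\bigr)\ln Q .
$$

*If $p$ is language-agnostic, the left side equals $R_Q(p;\mathcal D)$.*

*Proof.* Let $d$ be the left side, and assume $d\ge1$. It is less than the distance between the classes, so $d\le N$. By transitivity, $p$ is $(d,1/Q,0.9)$-certifiable. The certifying detectors err with probability at most $0.1=\tau/9$ after any $d$ substitutions. Theorem 4.3 gives $R^{\rm mask}_Q(\mathcal D)\ge\lfloor cd/\Lambda\rfloor$, and $\Lambda=O(\ln Q)$. ∎

Theorem 4.4 is a Bayesian Bound for all language-agnostic kernels at once. To apply it to a dataset, one only has to analyze masking.

## 5 Case Studies

Proofs for this section are in Appendix C.

### 5.1 The Gap to the Human Bound

Consider a prompt that expresses its intent $K$ times, each time through $w$ tokens that are meaningful only together.

**Proposition 5.1.** *Split $N=Kw$ bits into $K$ blocks of length $w$. Call a prompt harmful if all blocks have odd parity, and benign if all have even parity. The classes are at distance $K$. Every language-agnostic kernel has $R_Q=O(K^{1/w}\ln Q)$, while the kernel that reveals one random block has $R_Q\ge\lfloor K/20\rfloor$.*

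For $w=\lceil\log_2K\rceil$, the semantic margin is of order $N/\log N$, yet language-agnostic kernels certify only $O(\ln Q)$. Knowledge of the language is therefore necessary to approach the Human Bound, as Chen et al. suggested.

The block kernel knows only the word order. Knowing only the tokens can also help, so neither half of the scrambling can be dropped from Theorem 4.4.

**Proposition 5.2.** *Let $N=k^2$ with $k\ge6$ even. Call a bit string harmful if it has at least $N/2+k$ ones, and benign if it has at most $N/2-k$. Every language-agnostic kernel has $R_Q=O(\ln Q)$, while a noisy count of the ones has $R_Q\ge\lfloor k/10\rfloor$.*

### 5.2 Uniform versus Absorbing Kernel

The uniform kernel can attain the logarithmic gain.

**Proposition 5.3.** *For every integer $Q\ge10^4$ and all sufficiently large $\ell$, there is a binary dataset on which a uniform kernel has $R_Q\ge\lfloor\ell/1024\rfloor$, whereas $R^{\rm mask}_Q\le\ell/\ln Q$.*

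Chen et al. use a very small threshold and certify only harmful prompts. When the threshold and the error rates are equally small, the gain of a token-wise kernel is at most about two, even if the kernel is fitted to the language. This covers synonym substitution, independent embedding noise, and masking rates that depend on the token. It follows from the known product-channel comparison cited in Section 2.

**Proposition 5.4.** *Let $p(z|x)=\prod_iW(z_i|x_i)$ be $(d,\delta,\delta)$-certifiable with $\delta<1/6$. Suppose that some detector has error at most $\delta$ on each prompt of $\mathcal D$. Then an absorbing kernel has a detector with error at most $2\delta$ on each prompt, and it certifies at threshold $4\delta$ every radius up to $\frac d2\bigl(1-\frac{\ln6}{\ln(1/\delta)}\bigr)$.*

### 5.3 Prompt Compression

The same argument applies to bottlenecks that have no certificate.

**Proposition 5.5.** *If a kernel has at most $2^b$ outputs, where $b\ge1$, then $\operatorname{risk}_n\le\frac43\eta+\frac{51\,bN}{nd}$ for every distribution of $(X,Y)$ and all detectors.*

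So an encoder that tolerates a constant rate of typos on a scrambled task is matched by keeping $O(b)$ random tokens, up to a factor $4/3$ and an arbitrarily small additive constant in the error.

## 6 Conclusion and Future Work

### 6.1 Conclusion

Without knowledge of the language, the choice of kernel changes the attainable certified radius by at most a factor $O(\log Q)$ over masking, and this factor can be attained. For token-wise kernels at small thresholds, knowledge of the language does not help much either. The large gains in our examples come from kernels that both know the language and couple several tokens.

### 6.2 Limitations and Future Extensions

The results are information-theoretic: the masking detector exists but need not be efficient. The constant in Theorem 4.4 is not optimized, so the theorem describes long prompts and gives no numerical bound at AdvBench lengths. Tokens are renamed separately at each position, so recognizing a repeated token counts as knowledge of the language. For general kernels at small thresholds, Theorem 4.3 assumes a small typo error and loses two logarithms, and we do not know whether either is needed.

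A natural extension is to let the kernel know the word order but not the tokens, and to ask whether correlated masks are then nearly optimal.

## A Proof of the Comparison Inequality

### A.1 A More General Statement

Let $\nu$ be any probability distribution on $\mathcal V^N\times\mathcal Z$. For a position $j$, the other tokens $u_{-j}$ and an output $z$, write $\nu_e$ for $\nu(u,z)$ with $u_j=e$. Define

$$
s(\nu)=\frac1N\sum_{j=1}^N\frac1{q-1}\sum_{\{e,e'\}}\;\sum_{u_{-j},z}\frac{(\nu_e-\nu_{e'})^2}{\nu_e+\nu_{e'}},
$$

where $\{e,e'\}$ ranges over unordered pairs of distinct tokens.

In the *$\nu$-experiment*, we draw $(U,Z)\sim\nu$ independently of $(X,Y)$, and then draw $\omega$ uniformly subject to $\omega(X)=U$. Given $(X,Y)$, the pair $(\omega,Z)$ has density $q^N\nu(\omega(X),z)$ with respect to the uniform law on $\omega$. Let $\operatorname{risk}_\nu$ be the risk of observing $(\omega,Z)$.

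**Theorem A.1.** *For every $\nu$ and $1\le n\le N$, we have $\operatorname{risk}_n\le\operatorname{risk}_\nu+17s(\nu)N/n$.*

Theorem 3.3 is the case $\nu(u,z)=q^{-N}p(z|u)$, for which $s(\nu)=s(p)$.

### A.2 The Gain from One Link

Let $Y$ be a label and let $S,E$ take finitely many values. Put

$$
w_{ab}(e)=\frac{\Pr(E=e,S=a)\Pr(E=e,S=b)}{\Pr(E=e)},
$$

$$
D_{ab}(e)=\mathbb E[Y|E=e,S=a]-\mathbb E[Y|E=e,S=b],
$$

with $D_{ab}(e)=0$ when $w_{ab}(e)=0$. Define

$$
\Gamma(e,e')=\sum_{a,b}\frac{\bigl(w_{ab}(e)D_{ab}(e)-w_{ab}(e')D_{ab}(e')\bigr)^2}{w_{ab}(e)+w_{ab}(e')}.
\tag{1}
$$

This depends only on the restriction of the probability measure to $\{E\in\{e,e'\}\}$, and it is homogeneous of degree one in that restriction.

**Lemma A.2.** *Let $S,E\in\mathcal V$. Given $(Y,S,E)$, draw a uniform permutation $\sigma$ of $\mathcal V$ subject to $\sigma(S)=E$. Then*

$$
\operatorname{risk}(E)-\operatorname{risk}(\sigma)\le\frac1{q-1}\sum_{\{e,e'\}}\Gamma(e,e').
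$$

*Proof.* Let $h(\sigma)=\mathbb E[Y|\sigma]$. Using $\mathbb E[h|E]$ as an estimator of $Y$ gives

$$
\operatorname{risk}(E)-\operatorname{risk}(\sigma)\le\mathbb E\bigl[2\operatorname{Cov}(Y,h|E)-\operatorname{Var}(h|E)\bigr]
=\mathbb E\bigl[(Y-Y')(h-h')-\tfrac12(h-h')^2\bigr].
$$

Here $(Y',S',\sigma')$ is a conditionally independent copy of $(Y,S,\sigma)$ given $E$, and $h'=h(\sigma')$.

Condition on $(E,S,S')=(e,a,b)$, an event of probability $w_{ab}(e)$. Then $Y,Y',\sigma,\sigma'$ are independent. If $a=b$, the contribution is nonpositive.

If $a\ne b$, then $\sigma\circ(a\,b)$ has the same law as $\sigma'$. For any coupling of two real variables, the mean squared difference is at most twice its value under the independent coupling. Hence

$$
\mathbb E(h-h')^2\ge\tfrac12\,\mathbb E\bigl(h(\sigma)-h(\sigma\circ(a\,b))\bigr)^2 .
$$

For $e'\ne e$, let $\gamma(e,e')$ be the average of $h(\sigma)-h(\sigma\circ(a\,b))$ over all permutations with $\sigma(a)=e$ and $\sigma(b)=e'$. Then $\gamma(e',e)=-\gamma(e,e')$. Since $\sigma(b)$ is uniform on $\mathcal V\setminus\{e\}$, Jensen's inequality bounds the contribution of $(e,a,b)$ by

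$$
\frac{w_{ab}(e)}{q-1}\sum_{e'\ne e}\Bigl(D_{ab}(e)\gamma(e,e')-\tfrac14\gamma(e,e')^2\Bigr).
$$

Combine the terms $(e,e')$ and $(e',e)$ using antisymmetry. The inequality $A\gamma-B\gamma^2/4\le A^2/B$ then gives the summand of (1). ∎

### A.3 Summing the Gains along a Martingale

**Lemma A.3.** *Let $Y\in[0,1]$ and $\xi\in\{+1,-1\}$. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_M$ be a filtration in which $\mathcal F_{t+1}$ is generated by $\mathcal F_t$ and a token $S_{t+1}$. Let $\Gamma_t$ be $\Gamma(+1,-1)$ for the conditional law of $(Y,S_{t+1},\xi)$ given $\mathcal F_t$. Then*

$$
\sum_{t<M}\mathbb E\,\Gamma_t\le17\,\mathbb E\rho^2,\qquad\text{where }\rho=\mathbb E[\xi\,|\,\mathcal F_M,Y].
$$

*Proof.* Subtract $1/2$ from $Y$, so that $|Y|\le1/2$. This does not change $\Gamma_t$. Consider the martingales

$$
m_t=\mathbb E[Y|\mathcal F_t],\qquad r_t=\mathbb E[\xi|\mathcal F_t]=\mathbb E[\rho|\mathcal F_t],\qquad v_t=\mathbb E[\xi Y|\mathcal F_t]=\mathbb E[\rho Y|\mathcal F_t].
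$$

Let $\kappa$ be the first time that $|r_t|>1/2$, with $\kappa=\infty$ if there is none. Write $w^\pm=w_{ab}(\pm1)$ and $D^\pm=D_{ab}(\pm1)$. By Cauchy–Schwarz, each summand of (1) is at most

$$
w^+(D^+)^2+w^-(D^-)^2\le w^++w^-.
\tag{2}
$$

**Step 1: Times $t<\kappa$.** Condition on $\mathcal F_t$ and write $r=r_t$. Let $p_a$ be the conditional probability of $S_{t+1}=a$. Let $m_a$, $r+\Delta_a$ and $v_a$ be the next values of the three martingales on that event. Then

$$
\Pr(\xi=\pm1,S_{t+1}=a)=\tfrac12p_a\bigl(1\pm(r+\Delta_a)\bigr),\qquad
\mathbb E[Y;\xi=\pm1,S_{t+1}=a]=\tfrac12p_a(m_a\pm v_a).
$$

Substituting these into the definitions gives

$$
w^++w^-=p_ap_b\Bigl(1+\frac{\Delta_a\Delta_b}{1-r^2}\Bigr),
$$

$$
w^+D^+-w^-D^-=p_ap_b\Bigl(v_a-v_b+\frac{(m_a-rv_a)\Delta_b-(m_b-rv_b)\Delta_a}{1-r^2}\Bigr).
$$

Since $|r|\le1/2$, we have $|m_a-rv_a|\le(1+|r|)/2\le1-r^2$. The second expression is therefore at most $p_ap_b(|v_a-v_b|+|\Delta_a|+|\Delta_b|)$ in absolute value.

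If $\Delta_a\Delta_b\ge-3/8$, then $w^++w^-\ge p_ap_b/2$, and the summand of (1) is at most

$$
6p_ap_b\bigl((v_a-v_b)^2+\Delta_a^2+\Delta_b^2\bigr).
$$

Otherwise $w^++w^-\le p_ap_b$ and $\Delta_a^2+\Delta_b^2\ge3/4$, so (2) gives the same bound. Summing over $a,b$ yields

$$
\Gamma_t\le12\,\mathbb E\bigl[(v_{t+1}-v_t)^2+(r_{t+1}-r_t)^2\,\big|\,\mathcal F_t\bigr].
$$

Martingale increments are orthogonal, so these times contribute at most $12\bigl(\mathbb E(\rho Y)^2+\mathbb E\rho^2\bigr)\le15\,\mathbb E\rho^2$.

**Step 2: Times $t\ge\kappa$.** Let $\mu_t=\mathbb E[Y|\mathcal F_t,\xi]$. Summing the first expression in (2) over $a,b$ gives

$$
\Gamma_t\le2\,\mathbb E[(\mu_{t+1}-\mu_t)^2|\mathcal F_t].
$$

The martingale $\mu_t$ stays in an interval of length one. Conditionally on the past at time $\kappa$, its later squared increments therefore have expected sum at most $1/4$. So these times contribute at most $\frac12\Pr(\kappa<\infty)$. Doob's maximal inequality gives $\Pr(\kappa<\infty)\le4\,\mathbb Er_M^2\le4\,\mathbb E\rho^2$.

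Adding the two steps gives $17\,\mathbb E\rho^2$. ∎

### A.4 Proof of Theorem A.1

**Step 1: Construct the intermediate observations.** Draw two uniform orderings $(i_l)$ and $(j_l)$ of $[N]$, independent of each other and of $(X,Y,U,Z)$. Given these, draw the permutations $\sigma^{(l)}$ independently and uniformly subject to $\sigma^{(l)}(X_{i_l})=U_{j_l}$. Setting $\pi(i_l)=j_l$ and $\sigma_{i_l}=\sigma^{(l)}$ realizes the $\nu$-experiment.

For $k+t\le N$, let $O_{k,t}$ consist of $Z$, both orderings, and

$$
(\sigma^{(l)})_{l\le k},\qquad(U_{j_l})_{l>k},\qquad(X_{i_l})_{l>N-t}.
$$

Since $(U,Z)$ is independent of $(X,Y)$, we have $\operatorname{risk}(O_{0,t})=\operatorname{risk}_t$. From $O_{N-t,t}$ one can sample the missing permutations with the correct joint law, so $\operatorname{risk}(O_{N-t,t})\le\operatorname{risk}_\nu$.

**Step 2: Bound one step.** Fix $k<N$. Put $J=j_{k+1}$, $E=U_J$ and $M=N-k$. For $0\le t\le M$, let $\mathcal F_t$ be generated by $O_{k,t}$ with the entry $E$ removed. Then $\mathcal F_{t+1}$ is obtained from $\mathcal F_t$ by revealing $S_{t+1}=X_{i_{N-t}}$.

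For $t<M$, we have $O_{k,t}=(\mathcal F_t,E)$ and $O_{k+1,t}=(\mathcal F_t,\sigma^{(k+1)})$. Exchanging $i_{k+1}$ and $i_{N-t}$ preserves the law of the ordering. It affects neither the first $k$ links nor the $t$ revealed tokens. Hence $\operatorname{risk}(O_{k+1,t})$ is unchanged if $\sigma^{(k+1)}$ is replaced by a uniform permutation sending $S_{t+1}$ to $E$. Lemma A.2, applied conditionally on $\mathcal F_t$, gives

$$
\operatorname{risk}(O_{k,t})-\operatorname{risk}(O_{k+1,t})\le G_{k,t}:=\frac1{q-1}\sum_{\{e,e'\}}\mathbb E\,\Gamma_t(e,e'),
$$

where $\Gamma_t(e,e')\ge0$ is (1) for the conditional law of $(Y,S_{t+1},E)$.

**Step 3: Sum over $t$.** Fix a pair $\{e,e'\}$ of positive probability and condition on $E\in\{e,e'\}$. Let $\xi=+1$ if $E=e$ and $\xi=-1$ otherwise. Homogeneity of $\Gamma$ and Lemma A.3 give

$$
\sum_{t<M}\mathbb E\,\Gamma_t(e,e')\le17\,\mathbb E\bigl[\rho^2;\,E\in\{e,e'\}\bigr],
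$$

with $\rho$ computed under the conditioned law.

Let $\mathcal G$ be generated by $X,Y,Z,U_{-J}$, the orderings, and $(\sigma^{(l)})_{l\le k}$. It contains $\mathcal F_M$ and $Y$. Under the original law, $E$ given $\mathcal G$ has distribution $\nu(\cdot|U_{-J},Z)$. Under the conditioned law, the mean of $\xi$ given $\mathcal G$ is therefore $(\nu_e-\nu_{e'})/(\nu_e+\nu_{e'})$. By Jensen's inequality and the uniformity of $J$,

$$
\mathbb E\bigl[\rho^2;\,E\in\{e,e'\}\bigr]\le\frac1N\sum_j\sum_{u_{-j},z}\frac{(\nu_e-\nu_{e'})^2}{\nu_e+\nu_{e'}}.
$$

Summing over pairs gives $\sum_{t<N-k}G_{k,t}\le17s(\nu)$ for every $k$.

**Step 4: Sum over $k$.** For each $t<n$, telescoping gives

$$
\operatorname{risk}_n-\operatorname{risk}_\nu\le\operatorname{risk}_t-\operatorname{risk}_\nu\le\sum_{k<N-t}G_{k,t}.
$$

Summing over $0\le t<n$ yields $n(\operatorname{risk}_n-\operatorname{risk}_\nu)\le17Ns(\nu)$. ∎

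## B Proofs for Certified Kernels

### B.1 Extracting a Part of Small Sensitivity

Let $A_j$ average a function of $u$ over its $j$-th token, and let $A=\frac1N\sum_jA_j$ be the typo operator. For $0<\alpha\le1$, define

$$
\phi_k=A^k\bigl(p^{1/(1+\alpha)}\bigr),\qquad\lambda_k=\phi_k^{1+\alpha},\qquad\Phi_k=\mathbb E_u\sum_z\lambda_k(z|u).
$$

Here $u$ is uniform, and $A$ acts on $u$ for each fixed $z$. Note that $\Phi_0=1$ and $\Phi_k>0$.

**Lemma B.1.** *For every kernel, every distribution of $(X,Y)$ and all detectors,*

$$
\operatorname{risk}_n\le\frac{\eta}{\Phi_d}+\frac{68\,N\ln(1/\Phi_d)}{\alpha\,nd}.
$$

*Proof.* For $\psi\ge0$ on a probability space, Hölder's inequality and the weighted AM–GM inequality give

$$
\|\psi\|_{2/(1+\alpha)}^2\le\|\psi\|_1^{2\alpha}\|\psi\|_2^{2(1-\alpha)}\le\|\psi\|_2^2-\alpha\operatorname{Var}\psi .
$$

Apply this to $\psi=\sqrt{\lambda_k}$ as a function of $u_j$. It gives $(A_j\phi_k)^{1+\alpha}\le A_j\lambda_k-\alpha\operatorname{Var}_j\sqrt{\lambda_k}$. By convexity, $\lambda_{k+1}\le\frac1N\sum_j(A_j\phi_k)^{1+\alpha}$. Therefore

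$$
\Phi_k-\Phi_{k+1}\ge\alpha V_k,\qquad V_k:=\frac1N\sum_j\sum_z\mathbb E_u\operatorname{Var}_j\sqrt{\lambda_k}.
$$

In particular, $\Phi_k$ is nonincreasing.

Let $\nu_k=q^{-N}\lambda_k/\Phi_k$, a probability distribution. We have $(a-b)^2/(a+b)\le2(\sqrt a-\sqrt b)^2$ and $\sum_{\{e,e'\}}(\psi_e-\psi_{e'})^2=q^2\operatorname{Var}\psi$. Hence

$$
s(\nu_k)\le\frac{2q}{q-1}\,\frac{V_k}{\Phi_k}\le\frac4\alpha\Bigl(1-\frac{\Phi_{k+1}}{\Phi_k}\Bigr)\le\frac4\alpha\ln\frac{\Phi_k}{\Phi_{k+1}}.
$$

So some $k<d$ satisfies $s(\nu_k)\le4\ln(1/\Phi_d)/(\alpha d)$.

Jensen's inequality gives $\lambda_k\le A^kp$. The density of the $\nu_k$-experiment is thus at most $1/\Phi_d$ times that of the original kernel with $k$ typos. Using $f_\omega$ as the estimator and $(Y-f)^2\le|Y-f|$, we get $\operatorname{risk}_{\nu_k}\le\eta/\Phi_d$. Now apply Theorem A.1. ∎

### B.2 Proof of Theorem 4.2

Let $\|u-u'\|_0\le d$, and let $G=\{z:p(z|u)\ge\delta\,p(z|u')\}$. Then $p(G|u)\ge1-\delta$, so certifiability gives $p(G|u')\ge\tau$. Consequently,

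$$
\sum_zp(z|u)^{\frac\alpha{1+\alpha}}\,p(z|u')^{\frac1{1+\alpha}}\ge\delta^{\frac\alpha{1+\alpha}}\,\tau .
$$

Average over $u'$ obtained from $u$ by $d$ typos, and apply Hölder's inequality:

$$
\delta^{\frac\alpha{1+\alpha}}\tau\le\sum_zp(z|u)^{\frac\alpha{1+\alpha}}\phi_d(z|u)\le\Bigl(\sum_z\lambda_d(z|u)\Bigr)^{\frac1{1+\alpha}}.
$$

Thus $\Phi_d\ge\tau(\delta\tau)^\alpha$. Choose $\alpha=1/\bigl(4\ln\frac e{\delta\tau}\bigr)$. Then $\Phi_d\ge e^{-1/4}\tau\ge3\tau/4$, so $\ln(1/\Phi_d)\le\ln(2/\tau)$. Lemma B.1 gives the claim. ∎

### B.3 Proof of Theorem 4.3

Set $n=\lceil7000\Lambda N/d\rceil\le14000\Lambda N/d$, $\bar\beta=256n/N$ and $c=1/(20\cdot256\cdot14000)$. Then $cd/\Lambda\le1/(20\bar\beta)$. If $\bar\beta>1$, the claimed radius is zero, and revealing every token attains it. So assume $\bar\beta\le1$, which implies $n\le N$.

**Step 1: Separate any two class distributions.** Let $Y$ be a fair bit, and draw $X$ from arbitrary distributions on $\mathcal H$ and $\mathcal B$ according to $Y$. Theorem 4.2 gives

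$$
\operatorname{risk}_n\le\tfrac4{27}+\tfrac{272}{7000}\le\tfrac3{16}.
$$

Let $\mu$ be the posterior mean of $Y$ given $n$ random tokens. Let $\mathrm{TV}$ be the total variation distance between the two class laws of this observation. Then

$$
\tfrac1{16}\le\mathbb E(\mu-\tfrac12)^2\le\tfrac12\,\mathbb E|\mu-\tfrac12|=\tfrac14\mathrm{TV},
$$

so $\mathrm{TV}\ge1/4$.

**Step 2: Obtain one test.** By the minimax theorem, there is a single $[0,1]$-valued test on $n$ random tokens whose smallest mean on $\mathcal H$ exceeds its largest mean on $\mathcal B$ by at least $1/4$. Average $128$ independent runs and threshold at the midpoint. By Hoeffding's inequality, the error on each prompt is at most $e^{-4}$.

**Step 3: Run the test on a masked prompt.** By Chernoff's bound, the absorbing kernel reveals at least $128n$ positions except with probability $e^{-32}$. On that event, draw $128$ independent $n$-subsets of $[N]$ and map their union into the revealed positions by a uniform injection. The revealed set is uniform given its size, so the images are again independent uniform $n$-subsets. The resulting detector has error below $0.02$ on each prompt.

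Its certificate at radius $d'$ from $\underline{p_A}=0.95$ is at least $0.95-d'\bar\beta$. This is at least $0.9$ for $d'\le1/(20\bar\beta)$. ∎

## C Proofs for the Case Studies

Suppose that an absorbing kernel certifies a dataset to radius $d\ge1$ at level $0.9$. Then $\beta^d\ge0.9$, and the detector errs with probability at most $0.1$ on each prompt. Hence

$$
d\bar\beta\le0.11\qquad\text{and}\qquad\mathrm{TV}\ge0.8,
\tag{3}
$$

where $\mathrm{TV}$ is the distance between the masked versions of any distributions on $\mathcal H$ and $\mathcal B$.

**Proof of Proposition 5.1.** Take the uniform distribution on each class. Their masked versions agree unless some block is fully revealed. By (3), $K\bar\beta^w\ge0.8$, and so $R_Q^{\rm mask}\le K^{1/w}$. Theorem 4.4 gives the first claim.

The block kernel outputs a uniform block index and the contents of that block. It has a detector with no error. Changing $d$ tokens moves its output law by at most $d/K$ in total variation, so its certificate is at least $0.95-d/K$. ∎

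**Proof of Proposition 5.2.** Take independent bits with mean $\frac12\pm\frac3k$. By Hoeffding's inequality, each distribution lies in its class except with probability $e^{-8}$. So (3) forces their masked versions to be at distance at least $0.79$.

The Bhattacharyya coefficient $\sum\sqrt{PP'}$ of these masked versions is

$$
\Bigl(1-\bar\beta\bigl(1-\sqrt{1-36/N}\bigr)\Bigr)^N\ge1-36\bar\beta .
$$

Their distance is therefore at most $\sqrt{72\bar\beta}$. It follows that $R_Q^{\rm mask}\le13$, and Theorem 4.4 applies.

For the second claim, output the number of ones plus a uniform element of $\{-k+1,\dots,k\}$. Testing whether the output exceeds $N/2$ makes no error, and the certificate is at least $0.95-d/(2k)$. ∎

**Proof of Proposition 5.3.** Let $\mathcal V=\{\pm1\}$ and take $Q$ blocks of length $\ell$. In a benign prompt, every block has mean at most $1/2$. In a harmful prompt, one block is all $+1$ and the others have mean at most $1/2$.

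Let the uniform kernel keep each token with probability $(1+\theta)/2$, where $\theta^2=64\ln Q/\ell\le1/2$. Flag a prompt if some noisy block has mean above $3\theta/4$. By Hoeffding's inequality, the error is at most $Qe^{-\ell\theta^2/32}=1/Q$.

For inputs at distance $d\le\ell/1024$, the likelihood ratio has second moment

$$
\Bigl(\frac{1+3\theta^2}{1-\theta^2}\Bigr)^d\le e^{8\theta^2d}\le Q^{1/2}.
$$

By Cauchy–Schwarz, the certificate from $1-1/Q$ is at least $1-Q^{-1/4}\ge0.9$.

For masking, compare a uniform string with a uniform string in which a random block is overwritten by $+1$. For large $\ell$, each lies in its class with probability at least $0.99$. By (3), their masked versions are at distance at least $0.78$, so their $\chi^2$ divergence exceeds $1$. The blocks are independent under the uniform law, so this divergence equals $((1+\bar\beta)^\ell-1)/Q$. Hence $\bar\beta\ge\ln Q/\ell$, and (3) gives the claim. ∎

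**Proof of Proposition 5.4.** Fix tokens $a,b$. Take inputs $u,u'$ that contain $a$ and $b$, respectively, at $d$ positions and agree elsewhere. Let $G=\{z:p(z|u)\ge p(z|u')\}$. Either $p(G^c|u)>\delta$, or certifiability gives $p(G|u')\ge\delta$. In both cases

$$
\Bigl(\sum_z\sqrt{W(z|a)W(z|b)}\Bigr)^d\ge\sum_z\min\{p(z|u),p(z|u')\}\ge\delta .
$$

Set $\beta=\delta^{2/d}$. Let $S$ be a token with law $(p_a)$, let $Z\sim W(\cdot|S)$ have law $\bar W$, and let $m(S)=\mathbb E[Y|S]$. By Cauchy–Schwarz,

$$
\mathbb E\operatorname{Var}(m(S)|Z)=\frac12\sum_{a,b}p_ap_b\bigl(m(a)-m(b)\bigr)^2\sum_z\frac{W(z|a)W(z|b)}{\bar W(z)}\ge\beta\operatorname{Var}m(S).
$$

Therefore $\operatorname{risk}(Z)\ge\operatorname{risk}(S)+\beta\operatorname{Var}m(S)$, which is the risk of masking $S$ with probability $\beta$. Apply this at each position in turn, conditionally on the outputs at the other positions. For every distribution on $\mathcal D$, the absorbing kernel then has risk at most $\delta$, and hence classification error at most $2\delta$.

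The minimax theorem gives one detector with error at most $2\delta$ on every prompt. Its certificate at radius $d'$ is at least $\beta^{d'}-2\delta$, which is at least $4\delta$ in the stated range. ∎

**Proof of Proposition 5.5.** Take $\alpha=1/(4b)$. Jensen's inequality and $p\le1$ give

$$
\Phi_d\ge\sum_z\bigl(\mathbb E_u\,p(z|u)^{1/(1+\alpha)}\bigr)^{1+\alpha}\ge\sum_z\bigl(\mathbb E_u\,p(z|u)\bigr)^{1+\alpha}\ge2^{-b\alpha}=2^{-1/4}.
$$

Substitute this into Lemma B.1, using $2^{1/4}\le4/3$ and $68\ln2\le51$. ∎
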